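\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{main}{Main Lemma}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\harm}{hm}

\title{\bf The minimax exponent for conditional density estimation in a single-index model with unknown analytic dependence between response and censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the conditional density of a right-censored response in a single-index model, when the response and the censoring time are linked by an unknown copula which may vary with the index. The copula need not be parametric or Archimedean. We assume instead that the relation it induces between two observable hazards extends holomorphically to a bounded simply connected domain. With $d\ge2$ covariates, $m>(d+3)/2$ bounded derivatives, and positivity and nondegeneracy conditions, we show that the local minimax rate in $L^2$ up to time $\tau$ is $n^{-r}$, up to arbitrarily small powers of $n$, where
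$r=\frac12\min\{\omega_\tau,\,m/(m+1)\}.$
Here $\omega_\tau$ is a harmonic measure which describes how much the censoring varies at a fixed value of the index. There is thus a positive critical horizon, before which the exponent is that of uncensored data and after which it is strictly smaller. At each fixed distribution, the exponent can also be reached without knowing the domain or the smoothness. Finally, we show that the required smoothness must grow linearly with $d$.
\end{abstract}

\section{Introduction}

Single-index models were brought into survival analysis to weaken the assumptions of the Cox model while keeping a low-dimensional description of the covariate effect. Bouaziz and Lopez (2010), extending Delecroix {\it et al.} (2003), assume only that the conditional density of a response $Y$ depends on the covariates $X$ through a linear combination $\theta'X$. They estimate $\theta$ at the parametric rate, and they ask how far in time the censored data should be used. Their analysis rests on the condition of Stute (1993), which includes the independence of $Y$ and the censoring time $C$. Later contributions, such as Lopez {\it et al.} (2013) and Zhao {\it et al.} (2017), assume independence given $X$. Both conditions are doubtful when patients leave a study for reasons related to their health. In this paper we determine how accurately the conditional density can be estimated when the dependence between $Y$ and $C$ is unknown but analytic.

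Without any restriction, the law of $Y$ is not identified (Tsiatis, 1975). It is identified when the copula of $(Y,C)$ is known (Zheng and Klein, 1995; Rivest and Wells, 2001). Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) allow a parametric copula, with parametric or Cox margins. Heckman and Honor\'e (1989) treat a nonparametric copula under proportional hazards and a large support condition. The closest results use covariates which are known to be excluded from one margin. In that setting Hiabu {\it et al.} (2023) estimate the parameter of an Archimedean family, and Tedesco (2026) identifies and estimates a nonparametric Archimedean model. For a general copula, Shih {\it et al.} (2026) identify ratios of covariate effects, but not the margins. Willems {\it et al.} (2025) leave the censoring unrestricted and obtain bounds. We know of no minimax theory for the law of $Y$ when the copula is neither parametric nor Archimedean and censoring is present at every value of the covariates.

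Our starting point is that the single-index assumption produces its own excluded covariates. Moving $x$ along a level set of the index changes the censoring, and leaves the law of $Y$ unchanged. One therefore observes the same response under a range of censoring levels, and has to extrapolate to the absence of censoring. Suppose that the function to be extrapolated is holomorphic on a bounded simply connected domain, that the model has $m>(d+3)/2$ derivatives, and that the positivity and nondegeneracy conditions of Assumptions \ref{class} and \ref{zero} hold. We prove that the local minimax exponent on $[0,\tau]$ is
\[
r_\tau=\frac12\min\Big\{\omega_\tau,\ \frac{m}{m+1}\Big\}.
\]
The number $\omega_\tau$ is the smallest probability, over times up to $\tau$ and values of the index, that a planar Brownian motion started at the uncensored level reaches the observed range before it leaves the domain. It tends to one as $\tau\to0$. Hence, up to a critical horizon, the exponent is $m/(2m+2)$, as for uncensored data with one covariate (see Efromovich, 2007). Beyond that horizon, which may come well before the end of the study, no estimator achieves this exponent. The index is unknown, and our procedure recovers it at the rate $n^{-1/2+\eps}$.

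Several ingredients are borrowed. Analytic continuation is used for identification by Abbring and van den Berg (2003) in frailty models, and by Arellano and Bonhomme (2017) in sample selection. Its stability under noise is classically governed by the two-constants theorem; see Demanet and Townsend (2019), Trefethen (2020) and, for related statistical uses of complex analysis, Polyanskiy and Wu (2019). Our problem has three further difficulties. The function is only seen through an unknown index and an unknown regression function of $d+1$ variables. The point at which it must be evaluated solves a differential equation driven by the function itself. Finally, the observed range shrinks to a point at time zero.

Section \ref{model} describes the model and the estimators. Section \ref{results} states the results and derives the upper bounds from a deterministic stability inequality, our Main Lemma. Examples are given in section \ref{examples}, and the Main Lemma is proved in section \ref{proofmain}. The Appendix contains the auxiliary lemmas and the lower bounds.

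\section{Dependent censoring model and estimation procedure}\label{model}

\subsection{Notations and general setting}

The covariate $X$ has a density $p$ on a compact convex set $\X\subset\R^d$, $d\ge2$, with nonempty interior $\X^\circ$. The variables $Y$ and $C$ are positive, and the study ends at a fixed time $T$. We observe $n$ independent copies of
\[
X,\qquad Z=Y\wedge C\wedge T,\qquad \delta=\mathbf 1_{\{Y\le C\wedge T\}} .
\]
We assume that, for some unit vector $\theta$,
\begin{equation}\label{copula}
\PP(Y>y,\,C>c\mid X=x)=K_u\big(S(y,u),\bar G(c,x)\big),\qquad u=\theta'x .
\end{equation}
The vector $\theta$, the survival functions $S$ and $\bar G$, and the copulas $K_u$ are all unknown. Note that $\bar G$ depends on the whole vector $x$. Conditional independence is the case $K_u(s,v)=sv$.

Write $f=-\partial_tS$ and $A=-\log S$. We wish to estimate $f(t|x)=f(t,\theta'x)$. Fix a truncation time $\tau\in(0,T)$ and a compact convex set $B\subset\X^\circ$ with nonempty interior. The error is measured by
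\[
\|h\|_\tau^2=\int_0^\tau\!\!\int_B h(t|x)^2\,dx\,dt .
\]
We put $\W=[0,T]\times\X$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$.

\subsection{The dependence function $\Psi$}

Let $\lambda(t,x)$ be the conditional hazard rate of $Y\wedge C$, let $\Lambda(t,x)=\int_0^t\lambda(s,x)ds$, and let $\alpha(t,x)$ be the cause-specific hazard rate of an uncensored failure. On $\W$, these functions are determined by the law of the observations. Suppose that the margins have continuous densities, and that $K_u$ is continuously differentiable on $(0,1]^2$ with $\partial_2K_u>0$. Then
\[
e^{-\Lambda}=K_u(S,\bar G),\qquad \alpha\, e^{-\Lambda}=f\,\partial_1K_u(S,\bar G).
\]
We can eliminate $\bar G$ between these equations. Define $\Psi(t,u,z)$ for $z\ge A(t,u)$ by
\begin{equation}\label{defpsi}
\Psi\big(t,u,-\log K_u(S(t,u),v)\big)=f(t,u)\,(\partial_1\log K_u)(S(t,u),v),\qquad 0<v\le1 .
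\end{equation}
Taking $v=\bar G(t,x)$, and then $v=1$, gives
\begin{gather}
\alpha(t,x)=\Psi\big(t,\theta'x,\Lambda(t,x)\big),\label{observed}\\
\partial_tA=\Psi(t,u,A),\qquad A(0,u)=0,\qquad f=e^{-A}\,\Psi(t,u,A).\label{latent}
\end{gather}
Thus the data describe $\Psi$ at $z=\Lambda(t,x)$, whereas the density requires $\Psi$ at the smaller value $z=A(t,u)$. Under conditional independence $\Psi$ does not depend on $z$, and the difficulty disappears.

We take $\pi=(\theta,\Psi,\lambda,p)$ as the parameter. Fix $\bar z>0$. A domain $D\subset\mathbb C$ is called \emph{admissible} if it is bounded, symmetric about the real axis, and contains $[0,\bar z]$. For such a domain, an integer $m\ge1$ and a constant $L$, let $\Par=\Par(D,m,L)$ be the set of parameters satisfying the following conditions.

\begin{assum}\label{class}
The vector $\theta$ has norm one, and:
\begin{itemize}
\item[(A1)] $\Psi$ is a real function on $\R^2\times[0,\bar z]$. It has an extension to $\R^2\times D$ whose partial derivatives in $(t,u)$ of orders $0,\dots,m$ are continuous, holomorphic in $z$, and bounded by $L$.
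\item[(A2)] $\lambda$ and $p$ are defined on $\R^{d+1}$ and $\R^d$, with continuous partial derivatives of orders $0,\dots,m$ bounded by $L$. Moreover $\lambda>0$ on $\W$, $\int_\X p=1$, and $p\ge1/L$ and $\Lambda(T,\cdot)<\bar z$ on $\X$.
\item[(A3)] $\Psi>0$ and $\Psi>\partial_z\Psi$ on $[0,T]\times\theta'\X\times[0,\bar z]$. On $\W$ we have $\lambda>\alpha$, with $\alpha$ given by \eqref{observed}.
\end{itemize}
\end{assum}

The three inequalities in (A3) correspond to a positive failure hazard, a positive copula density and a positive censoring hazard. Lemma \ref{realize} shows that every $\pi\in\Par$ does come from a model of the form \eqref{copula}. We write $\PP_\pi$ for the law of the sample and $f_\pi$ for the conditional density given by \eqref{latent}. The set $\Par$ carries the separable metrizable topology of locally uniform convergence of its four components.

\subsection{Estimation procedure}

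We fit the model to empirical characteristic functions (see Feuerverger and Mureika, 1977). On $\W$, define
\begin{equation}\label{defg}
g=(g_1,g_2,g_3)=(\alpha e^{-\Lambda}p,\ e^{-\Lambda}p,\ p),\qquad\text{so that}\quad \alpha=\frac{g_1}{g_2},\quad\Lambda=\log\frac{g_3}{g_2}.
\end{equation}
For $\xi=(\xi_0,\xi_1)\in\R\times\R^d$, let $\gamma_\pi(\xi)=\int_\W g(t,x)e^{i(\xi_0t+\xi_1'x)}dt\,dx$. An unbiased estimator of $\gamma_\pi(\xi)$ is
\[
\hat\gamma(\xi)=\frac1n\sum_{j=1}^ne^{i\xi_1'X_j}\Big(\delta_je^{i\xi_0Z_j},\ \int_0^{Z_j}e^{i\xi_0t}dt,\ \int_0^Te^{i\xi_0t}dt\Big).
\]
Put
\[
\rho(\pi,\tilde\pi)=\sup_\xi|\gamma_\pi(\xi)-\gamma_{\tilde\pi}(\xi)|,\qquad
\rho_n(\pi)=\sup_{|\xi|\le n}|\hat\gamma(\xi)-\gamma_\pi(\xi)|,\qquad \eta_n=\frac{\log n}{\sqrt n}.
\]
Let $\hat\pi$ be the first element of a fixed dense sequence in $\Par$ such that $\rho_n(\hat\pi)<\eta_n$, or a fixed element of $\Par$ if there is none. Since $\rho_n$ is continuous, such an element exists as soon as some $\pi\in\Par$ satisfies the inequality. Our estimators are $\hat f=f_{\hat\pi}$ and the first component $\hat\theta$ of $\hat\pi$. They involve no bandwidth, and they do not depend on $\tau$ or $B$.

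\subsection{Adaptive choice of $D$, $m$ and $L$}

The domain $D$ will seldom be known. To dispense with it, we intersect confidence sets, in the spirit of Lepskii (1990). Enumerate as $\Par_1,\Par_2,\dots$ all the classes $\Par(D,m,L)$ in which $L$ and $m>(d+3)/2$ are integers and $D$ is an admissible finite union of open discs with rational centres and radii. Let $\mathcal A_j$ be the closure, in $L^2([0,\tau]\times B)$, of
\[
\{f_\pi:\ \pi\in\Par_j,\ \rho_n(\pi)<\eta_n\}.
\]
Starting from $\mathcal C_0=L^2([0,\tau]\times B)$, set $\mathcal C_j=\mathcal C_{j-1}\cap\mathcal A_j$ if this set is nonempty, and $\mathcal C_j=\mathcal C_{j-1}$ otherwise. The adaptive estimator $\hat f^{ad}$ is any element of $\mathcal C_n$.

\section{Asymptotic results}\label{results}

\subsection{The minimax exponent}

Fix $\pi_0\in\Par$, and mark the functions attached to it with the subscript $0$. Let $\U=\theta_0'B$, and let $\X_u=\{x\in\X:\theta_0'x=u\}$ be a level set of the index. Our remaining conditions only concern time zero.

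\begin{assum}\label{zero}
The initial hazards satisfy:
\begin{itemize}
\item[(B1)] For each $u\in\U$, the function $\lambda_0(0,\cdot)$ is not constant on $\X_u$.
\item[(B2)] There is $u_*\in\U$ such that $\partial_uf_0(0,u_*)\ne0$, and such that no nonconstant affine function on $\X_{u_*}$ is a polynomial in $\lambda_0(0,\cdot)$.
\end{itemize}
\end{assum}

On $\X_u$, the function $\lambda_0(0,\cdot)$ is the initial censoring hazard plus the constant $f_0(0,u)$. So (B1) says that the censoring is not driven by the index alone. Condition (B2) is used to locate the index. Both hold when the two margins follow Cox models with linearly independent coefficient vectors, see section \ref{examples}.

For $z\in D$ and $E\subset D$, let $\harm(z,E,D)$ be the probability that a planar Brownian motion started at $z$ hits $E$ before leaving $D$. The observed range at $(t,u)$ is the interval
\[
I(t,u)=\{\Lambda_0(t,x):x\in\X_u\}.
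\]
For $t>0$ it lies strictly to the right of $A_0(t,u)$. Define
\begin{equation}\label{exponent}
\omega(t,u)=\harm\big(A_0(t,u),I(t,u),D\big),\quad
\omega_\tau=\inf_{0<t\le\tau,\ u\in\U}\omega(t,u),\quad
r_\tau=\frac12\min\Big\{\omega_\tau,\frac m{m+1}\Big\},
\end{equation}
and set $\omega(0,u)=1$. We write $\omega_\tau(D)$ and $r_\tau(D,m)$ when the class varies.

\begin{theorem}\label{minimax}
Let $m>(d+3)/2$, let $\pi_0\in\Par(D,m,L)$ satisfy Assumption \ref{zero}, and let $\eps>0$.
\begin{itemize}
\item[(i)] There is a neighbourhood $\V$ of $\pi_0$ in $\Par$ such that
\[
\inf_{\pi\in\V}\PP_\pi\Big(\|\hat f-f_\pi\|_\tau\le n^{-r_\tau+\eps}\ \text{ and }\ \min_\pm|\hat\theta\pm\theta|\le n^{-1/2+\eps}\Big)\longrightarrow1 .
\]
\item[(ii)] Suppose also that $D$ is simply connected and that $\pi_0\in\Par(D,m,L')$ for some $L'<L$. Then, for every neighbourhood $\V$ of $\pi_0$ in $\Par$,
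\[
\inf_{\tilde f}\ \sup_{\pi\in\V}\PP_\pi\big(\|\tilde f-f_\pi\|_\tau\ge n^{-r_\tau-\eps}\big)\longrightarrow1,
\]
where the infimum is over all estimators. This remains true if $\theta$, $\lambda$ and $p$ are known.
\end{itemize}
\end{theorem}

The function $\tau\mapsto\omega_\tau$ is nonincreasing, and it tends to one as $\tau\to0$ by Lemma \ref{geometry}. The critical horizon
\[
\tau_c=\sup\{\tau<T:\ \omega_\tau\ge m/(m+1)\}
\]
is therefore positive. For $\tau<\tau_c$ the exponent is $m/(2m+2)$. For $\tau_c<\tau<T$ it is $\omega_\tau/2$, which is strictly smaller and does not improve with $m$.

The upper bound comes from the following inequality, which involves no randomness.

\begin{main}
Let $m>(d+3)/2$, let $\pi_0\in\Par$ satisfy Assumption \ref{zero}, and let $\eps>0$. There are a neighbourhood $\V$ of $\pi_0$ and $\bar\eta>0$ with the following property. If $\pi\in\V$, $\tilde\pi\in\Par$, $0<\eta\le\bar\eta$ and $\rho(\pi,\tilde\pi)\le\eta$, then
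\[
\min_\pm|\tilde\theta\pm\theta|\le\eta^{1-\eps},\qquad \|f_{\tilde\pi}-f_\pi\|_\tau\le\eta^{2r_\tau-\eps}.
\]
\end{main}

In particular, $f_{\pi_0}$ is identified on $[0,\tau]\times B$ within the whole class $\Par$ when $\omega_\tau>0$. By Lemma \ref{geometry}, the latter holds exactly when
\begin{equation}\label{nondeg}
I(t,u)\ \text{has positive length for all } 0<t\le\tau \text{ and } u\in\U .
\end{equation}

\begin{proof}[Proof of Theorem \ref{minimax}]
By Lemma \ref{empirical}, the event $\rho_n(\pi)<\eta_n$ has $\PP_\pi$-probability tending to one, uniformly in $\pi$. On this event $\rho_n(\hat\pi)<\eta_n$, and the same Lemma gives $\rho(\pi,\hat\pi)\le2\eta_n$ for large $n$. The Main Lemma with $\eta=2\eta_n$ proves (i). Part (ii) is proved in section \ref{lower}.
\end{proof}

\subsection{Rate of the adaptive estimator}

The next result concerns a fixed distribution. We make no claim of uniformity in it.

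\begin{theorem}\label{adaptive}
Let $\pi_0$ satisfy Assumption \ref{zero} and \eqref{nondeg}. For every class $\Par(D,m,L)$ with $m>(d+3)/2$ which contains $\pi_0$, and every $\eps>0$,
\[
\|\hat f^{ad}-f_{\pi_0}\|_\tau=O\big(n^{-r_\tau(D,m)+\eps}\big)\qquad\PP_{\pi_0}\text{-almost surely.}
\]
If, for some such $m$, every admissible $D$ has an $L$ with $\pi_0\in\Par(D,m,L)$, then the error is almost surely $O(n^{-m/(2m+2)+\eps})$.
\end{theorem}

\begin{proof}
By Lemma \ref{empirical} and the Borel--Cantelli lemma, almost surely $\rho_n(\pi_0)<\eta_n$ for all large $n$. We work on this event. Fix $j$. We claim that, for large $n$, the set $\mathcal A_j$ is either empty or contains $f_{\pi_0}$.

Both $\pi_0$ and $\Par_j$ lie in a common class $\Par(D',m',L')$ with $m'>(d+3)/2$, where $D'$ is a thin neighbourhood of $[0,\bar z]$. If $\inf_{\Par_j}\rho(\pi_0,\cdot)>0$, Lemma \ref{empirical} shows that $\mathcal A_j$ is empty for large $n$. Otherwise take $\pi_k\in\Par_j$ with $\rho(\pi_0,\pi_k)\to0$. For a given large $n$, we have $\rho_n(\pi_k)<\eta_n$ for all large $k$. Moreover $r_\tau(D',m')>0$ by \eqref{nondeg}, so $f_{\pi_k}\to f_{\pi_0}$ by the Main Lemma. Hence $f_{\pi_0}\in\mathcal A_j$, and the claim is proved.

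By induction on $j$, we get $f_{\pi_0}\in\mathcal C_j$ for each fixed $j$ and all large $n$. If $\pi_0\in\Par_j$, the intersection at stage $j$ is then nonempty, so $\hat f^{ad}\in\mathcal C_n\subset\mathcal A_j$. Lemma \ref{empirical} and the Main Lemma give the rate attached to $\Par_j$. Finally, any compact subset of $D$ lies in one of the enumerated domains contained in $D$. By Lemma \ref{geometry}(b), we may therefore choose $\Par_j\ni\pi_0$ with an exponent arbitrarily close to $r_\tau(D,m)$. The last assertion follows by letting $D$ increase to $\mathbb C$, since $\omega_\tau(\mathbb C)=1$ under \eqref{nondeg}.
\end{proof}

\subsection{Role of the regularity conditions}

Analyticity cannot be replaced by infinite differentiability. Indeed, take $(t_1,u_1)$ in the interior of $[0,\tau]\times\U$, and add to $\Psi_0$ a small smooth function supported close to $(t_1,u_1,A_0(t_1,u_1))$ and nonzero there. This point is outside the observed range, so the law of the data does not change. But the density changes, by Lemmas \ref{realize} and \ref{equiv}, whose proofs do not use analyticity.

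The condition $m>(d+3)/2$ is the only trace of the dimension in Theorem \ref{minimax}. Some condition of this kind is unavoidable.

\begin{proposition}\label{rough}
Let $m\ge1$ and $L'<L$, and let $\pi_0\in\Par(D,m,L')$ have $\Psi_0=a(t,u)e^{-z}$, as for the Clayton copula with parameter one. For every neighbourhood $\V$ of $\pi_0$ in $\Par(D,m,L)$, there is $c>0$ such that
\[
\liminf_n\ \inf_{\tilde f}\ \sup_{\pi\in\V}\PP_\pi\big(\|\tilde f-f_\pi\|_\tau\ge c\,n^{-4m/(4m+d)}\big)>0 .
\]
\end{proposition}

If $m<d/4-2$, then $4m/(4m+d)<m/(2m+2)$. In that case no estimator can satisfy the conclusion of Theorem \ref{minimax}(i) at such a $\pi_0$ for $\tau<\tau_c$ and all $\eps$.

\section{Examples}\label{examples}

\subsection{Some usual copulas}

If $K_u$ is Archimedean with generator $\phi_u$, then \eqref{defpsi} reads
$\Psi=f\,\phi_u'(S)\,e^{z}/\phi_u'(e^{-z})$.
For independence, the Clayton family ($\vartheta>0$) and the Frank family ($\vartheta\ne0$), this is a positive function of $(t,u)$ times, respectively,
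\[
1,\qquad e^{-\vartheta z},\qquad \vartheta^{-1}e^{z}\{\exp(\vartheta e^{-z})-1\}.
\]
All three functions are entire. Suppose that both margins have positive $C^m$ hazard rates, that $\vartheta$ is a $C^m$ function of $u$, and that $\bar z>\max\Lambda(T,\cdot)$. Then Assumption \ref{class} holds for every admissible $D$, with a suitable $L$. Under the other conditions of Theorem \ref{adaptive}, the estimator $\hat f^{ad}$ reaches the exponent of uncensored data, although it is told neither the family nor that the copula is Archimedean. The Gumbel family, for which $\Psi$ is singular at $z=0$, is not covered, and we make no claim about the Gaussian family.

Suppose next that the initial hazards of $Y$ and $C$ are positive multiples of $e^{\beta_1'x}$ and $e^{\beta_2'x}$, with $\beta_1,\beta_2$ linearly independent. Then (B1) and the first part of (B2) are clear. If an affine function equals a polynomial in $e^{\beta_2'x}$ on $\X_{u_*}$, the identity extends to the whole hyperplane. The affine function is then bounded on half of this hyperplane, hence constant on it. So (B2) holds. On the other hand, (B2) excludes an initial censoring hazard which is affine in $x$.

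\subsection{The critical horizon in a Cox model}

Write $I(t,u)=[c-a,c+a]$ with $a>0$. Let $\ell(z)=\log|w+\sqrt{w^2-1}|\ge0$, where $w=(z-c)/a$, be the Green function of its complement with pole at infinity. It is harmonic outside the interval and vanishes on it, so
\begin{equation}\label{green}
\frac{\ell(A_0(t,u))}{\max_{\partial D}\ell}\le1-\omega(t,u)\le\frac{\ell(A_0(t,u))}{\min_{\partial D}\ell}.
\end{equation}
Take $\X=[-1,1]^d$ and $\bar z>2eT$. Let $Y$ and $C$ be conditionally independent, with hazards $e^{x_1}$ and $e^{sx_2}$, where $0<s\le1$. Then $A_0=te^u$ and $I=te^u+t[e^{-s},e^s]$, which gives $\ell(A_0)=\log\coth(s/2)$. For fixed $D$, \eqref{green} becomes
\[
1-\omega(t,u)=\frac{\log(1/s)+O(1)}{\log(1/s)+\log(1/t)+O(1)}\qquad\text{as }s\to0,
\]
uniformly in $(t,u)$. Hence $\tau_c$ is of exact order $s^m$, and $\omega_\tau\to0$ for fixed $\tau$. Both regimes of Theorem \ref{minimax} therefore occur, even around a Cox model with conditionally independent censoring.

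\section{Proof of Main Lemma}\label{proofmain}

We argue along sequences, and omit their index. Let $\pi\to\pi_0$, $\tilde\pi\in\Par$ and $\rho(\pi,\tilde\pi)\le\eta$, with $0<\eta\to0$. Write $O(\eta^{a-})$ for a quantity which is $O(\eta^{a'})$ for every $a'<a$. It suffices to prove that
\begin{equation}\label{goal}
\min_\pm|\tilde\theta\pm\theta|=O(\eta^{1-}),\qquad\|f_{\tilde\pi}-f_\pi\|_\tau=O(\eta^{2r_\tau-}).
\end{equation}
Indeed, if no pair $(\V,\bar\eta)$ were suitable, there would be such a sequence along which one of the two stated inequalities fails, contradicting \eqref{goal}.

Replacing $(\tilde\theta,\tilde\Psi(t,u,z))$ by $(-\tilde\theta,\tilde\Psi(t,-u,z))$ changes neither $\gamma_{\tilde\pi}$ nor $f_{\tilde\pi}$. We may thus assume $\tilde\theta'\theta_0\ge0$. Put $\Delta=\tilde\Psi-\Psi$. To deal with the shrinking of the observed range at $t=0$, we write $\Lambda=t\zeta$ and $A=t\sigma$, where
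\begin{equation}\label{blowup}
\zeta(t,x)=\int_0^1\lambda(st,x)\,ds,\qquad\sigma(t,u)=\int_0^1\Psi\big(st,u,A(st,u)\big)\,ds .
\end{equation}
On compact subsets of $\R^{d+1}$, $\zeta$ is bounded in $C^m$ and converges to $\zeta_0$ in $C^1$. By Gronwall's inequality, $\sigma$ converges to the continuous function $\sigma_0$, uniformly for $t\in[0,T]$ and $u$ near $\U$. By Cauchy's estimates, any fixed number of $z$-derivatives of the functions in (A1) is uniformly bounded on compact subsets of $D$. The norm $\|\cdot\|_*$ and the reflection operator $\E$ used below are defined in section \ref{fourier}.

\medskip\noindent\textbf{Step 1: the index.} The functions $\tilde g$ are bounded in $C^m(\W)$, and $\gamma_{\tilde\pi}\to\gamma_{\pi_0}$. By the Arzel\`a--Ascoli theorem and the uniqueness of Fourier transforms, $\tilde g\to g_0$ in $C^1(\W)$. Take $x_*\in\X_{u_*}\cap\X^\circ$, and let $\beta=\partial_uf_0(0,u_*)\ne0$. Since $\tilde\Lambda(0,\cdot)=0$,
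\[
\partial_u\tilde\Psi(0,\tilde\theta'x_*,0)\,\tilde\theta=\nabla_x\tilde\alpha(0,x_*)\longrightarrow\nabla_x\alpha_0(0,x_*)=\beta\theta_0 .
\]
It follows that $\tilde\theta\to\theta_0$ and $\partial_u\tilde\Psi(0,u_*,0)\to\beta$.

To obtain a rate, we use the fact that $\Delta(t,u,t\zeta)$ is nearly a polynomial in $\zeta$ when $t$ is small. Complete $\theta$ to a convergent orthonormal basis $(\theta,e_2,\dots,e_d)$, and write $x=u\theta+\sum_ly_le_l$. Fix an integer $N$ and let
\[
v(t,x)=(1,\zeta,\dots,\zeta^N,y_2,\dots,y_d)'.
\]
For the limiting parameter and $t=0$, these functions are linearly independent on $\X_{u_*}$. Indeed, in a linear relation the coefficients of the $y_l$ vanish by (B2), and the others then vanish by (B1). So there is a nonnegative $\chi\in C_c^\infty(\X^\circ)$ for which the matrix $\Gamma(t,u)=\int\chi\,vv'\,dy$ has an invertible limit at $(0,u_*)$. Eventually, $\Gamma^{-1}$ is bounded in $C^m$ on a fixed neighbourhood of that point. Let $\varphi_l$ be the component of $\chi\,\Gamma^{-1}v$ which corresponds to $y_l$. For all $(t,u)$ in this neighbourhood,
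\begin{equation}\label{dual}
\int\varphi_l\,\zeta^j\,dy=0\quad(0\le j\le N),\qquad\int\varphi_l\,y_k\,dy=\mathbf 1_{k=l}.
\end{equation}

Let $\kappa$ be a smooth probability density supported in $[0,1]$, let $b=\eta^{1/(N+m+2)}$, and put
\[
\varphi(t,x)=b^{-2}\kappa(t/b)\,\kappa\big((u-u_*)/b\big)\,\varphi_l(t,x).
\]
Then $\int|\varphi|\lesssim1$ and $\|\varphi\|_*\lesssim b^{-m-1}$. Uniformly on the support of $\varphi$, the mean value theorem gives
\[
\tilde\Psi(t,\tilde\theta'x,\Lambda)-\Psi(t,\theta'x,\Lambda)=\Delta(t,u,t\zeta)+(\beta+o(1))\,(\tilde\theta-\theta)'x .
\]
By Taylor's formula at $z=0$, the first term on the right is a polynomial of degree at most $N$ in $\zeta$, with coefficients depending on $(t,u)$, plus $O(b^{N+1})$. Integrate against $\varphi$, and use \eqref{dual} and Lemma \ref{linear}. We obtain
\[
|(\tilde\theta-\theta)'e_l|\lesssim b^{-m-1}\eta+b^{N+1}+o(|\tilde\theta-\theta|),\qquad l=2,\dots,d .
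\]
Also $(\tilde\theta-\theta)'\theta=-|\tilde\theta-\theta|^2/2$. Hence $|\tilde\theta-\theta|\lesssim\eta^{(N+1)/(N+m+2)}$. As $N$ is arbitrary, the first part of \eqref{goal} follows.

Since $\tilde\Psi$ is Lipschitz in $u$, Lemma \ref{linear} now yields
\begin{equation}\label{weak}
\Big|\int_\W\varphi(t,x)\,\Delta\big(t,\theta'x,t\zeta(t,x)\big)\,dt\,dx\Big|\le\|\varphi\|_*\,O(\eta^{1-}),
\end{equation}
uniformly over all $\varphi$ supported in a fixed compact subset of $(-\infty,T)\times\X^\circ$.

\medskip\noindent\textbf{Step 2: the observed range.} The densities are uniformly bounded, so nothing remains to be proved if $r_\tau=0$. Otherwise fix $0<w<2r_\tau$ and $(t_0,u_0)\in[0,\tau]\times\U$. Lemma \ref{geometry}(a) provides a compact set $E$ of regular levels, a bounded open set $D_0\supset E$ with $t_0\overline{D_0}\subset D$, and a disc $O\subset D_0$ centred at $\sigma_0(t_0,u_0)$, such that
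\begin{equation}\label{hw}
\harm(z,E,D_0)>w\qquad\text{for all }z\in O .
\end{equation}
Choose a bounded open set $D_1\supset\overline{D_0}$ with $t_0\overline{D_1}\subset D$.

Each point of $E$ is of the form $\zeta_0(t_0,x_1)$, where $x_1\in\X_{u_0}\cap\X^\circ$ and the vectors $\theta_0$ and $\nabla_x\zeta_0(t_0,x_1)$ are linearly independent. Complete them to a basis with vectors $a_3,\dots,a_d$, and consider
\[
\Xi(t,x)=\big(t,\ \theta'x,\ \zeta(t,x),\ a_3'x,\dots,a_d'x\big).
\]
These maps converge in $C^1$ to a map with an invertible differential at $(t_0,x_1)$. By the inverse function theorem, they are eventually diffeomorphisms on a fixed small neighbourhood of $(t_0,x_1)$, and their images contain a fixed open box $Q\times J\times Q'$. Here $Q\ni(t_0,u_0)$, the interval $J\subset D_0$ contains $\zeta_0(t_0,x_1)$, and $Q'$ is absent if $d=2$. Finitely many of the intervals $J$ cover $E$. We take the same $Q$ for all of them, and so small that the sets $t\overline{D_1}$, $(t,u)\in Q$, stay in a compact subset of $D$.

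Let $\chi\in C_c^\infty(Q)$ equal one near $(t_0,u_0)$. For $z\in D_1$ and $\xi\in\R^2$, define
\[
h_z(t,u)=\chi(t,u)\,\Delta(t,u,tz),\qquad F_+(\xi,z)=\iint_{t\ge0}h_z(t,u)\,e^{i(\xi_0t+\xi_1u)}dt\,du .
\]
The functions $h_z$ are bounded in $C^m$, uniformly in $z$. The function $F_+$ is uniformly bounded and holomorphic in $z$. Take $\psi\in C_c^\infty(J)$, and a fixed $\chi_1\in C_c^\infty(Q')$ with integral one. On the chart, put
\[
\varphi=e^{i(\xi_0t+\xi_1\theta'x)}\,\big\{(\chi\otimes\psi\otimes\chi_1)\circ\Xi\big\}\,|\det\nabla\Xi|,
\]
and put $\varphi=0$ elsewhere. The exponential factor does not affect $\|\cdot\|_*$, so $\|\varphi\|_*\lesssim\|\psi\|_{C^{m-1}}$ uniformly in $\xi$. After a change of variables, \eqref{weak} becomes
\[
\sup_\xi\Big|\int F_+(\xi,z)\psi(z)\,dz\Big|\le\|\psi\|_{C^{m-1}}\,O(\eta^{1-}).
\]
Now let $\psi$ be a smooth compactly supported kernel of order $N$, centred at a point of $E$, with bandwidth $b=\eta^{1/(N+m)}$. Eventually its support lies in one of the intervals $J$, whatever the centre. We have $\|\psi\|_{C^{m-1}}\lesssim b^{-m}$, and the smoothing error is $O(b^N)$ by Cauchy's estimates. Since $N$ is arbitrary,
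\begin{equation}\label{onE}
\sup_\xi\,\sup_{z\in E}|F_+(\xi,z)|=O(\eta^{1-}).
\end{equation}

\medskip\noindent\textbf{Step 3: extrapolation.} Let $F(\cdot,z)$ be the Fourier transform of $\E h_z$. It is holomorphic in $z\in D_1$ and, by \eqref{reflect}, it also satisfies \eqref{onE}. Put $\mu(\xi)=\sup_{z\in\overline{D_0}}|F(\xi,z)|$. By the mean value inequality, $\mu(\xi)^2$ is at most a constant times the area integral of $|F(\xi,\cdot)|^2$ over $D_1$. Plancherel's theorem and the $C^m$ bound on $\E h_z$ therefore give
\[
\int_{\R^2}(1+|\xi|)^{2m}\mu(\xi)^2d\xi\lesssim1 .
\]
By \eqref{hw} and the two-constants theorem, $|F(\xi,z)|\le O(\eta^{w-})\,\mu(\xi)^{1-w}$ for all $\xi$ and all $z\in O$. By H\"older's inequality,
\[
\int\mu^{2(1-w)}d\xi\le\Big(\int(1+|\xi|)^{2m}\mu^2d\xi\Big)^{1-w}\Big(\int_{\R^2}(1+|\xi|)^{-2m(1-w)/w}d\xi\Big)^{w}.
\]
The last integral is finite precisely because $w<m/(m+1)$. Using Plancherel's theorem again,
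\begin{equation}\label{onO}
\sup_{z\in O}\iint_{t\ge0}|h_z(t,u)|^2dt\,du=O(\eta^{2w-}).
\end{equation}

\medskip\noindent\textbf{Step 4: the density.} There is a fixed neighbourhood $Q_0$ of $(t_0,u_0)$ in $\{t\ge0\}$ on which $\chi=1$ and, eventually, $\sigma(t,u)$ lies in the disc concentric with $O$ of half its radius. For $(t,u)\in Q_0$, the mean value inequality bounds
$|\Delta(t,u,A(t,u))|^2=|h_{\sigma(t,u)}(t,u)|^2$
by a constant times the area integral of $z\mapsto|h_z(t,u)|^2$ over $O$. By \eqref{onO},
\[
\iint_{Q_0}|\Delta(t,u,A(t,u))|^2dt\,du=O(\eta^{2w-}).
\]
Finitely many such neighbourhoods cover $[0,\tau]\times\U$, and eventually they cover $[0,\tau]\times\theta'B$. Also $\theta'B\subset\tilde\theta'\X$ eventually. Lemma \ref{equiv} and Step 1 then give
\[
\|f_{\tilde\pi}-f_\pi\|_\tau\lesssim|\tilde\theta-\theta|+\Big(\int_0^\tau\!\!\int_{\theta'B}|\Delta(t,u,A(t,u))|^2du\,dt\Big)^{1/2}=O(\eta^{w-}).
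\]
As $w<2r_\tau$ was arbitrary, \eqref{goal} is proved.\qed

\section{Conclusion}

Under Assumptions \ref{class} and \ref{zero}, and with enough smoothness, the single-index structure can take the place of the independence between response and censoring, provided that the censoring varies along the level sets of the index. The price is described by a harmonic measure. In terms of the exponent it is zero up to a critical horizon and positive afterwards. Truncation in time thus has a second purpose, besides the control of large Kaplan--Meier weights: it limits the distance over which the dependence must be extrapolated.

Our results determine exponents, and not logarithmic factors or limit laws. The estimators are defined by a search over a class of functions, and we have not given a practical algorithm. We also do not know where the smoothness threshold lies between $d/4-2$ and $(d+3)/2$, or what the exponent is when (B2) fails.

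\section{Appendix}

\subsection{From $\Psi$ to the joint law and to the density}

Let $\pi\in\Par$, $x\in\X$ and $u=\theta'x$. By (A3), $\partial_t\Lambda>\Psi(t,u,\Lambda)$ and $\Psi>0$. By comparison, the solution of \eqref{latent} exists on $[0,T]$, and $0<A(t,u)<\Lambda(t,x)$ for $t>0$.

\begin{lemma}\label{realize}
For every $\pi\in\Par$ there is a law of $(X,Y,C)$ of the form \eqref{copula}, with index $\theta$, design density $p$ and hazard $\lambda$ on $\W$, whose dependence function equals $\Psi$ for $t\le T$ and $A\le z\le\bar z$.
\end{lemma}

\begin{proof}
For $z>\bar z$, set $\Psi(t,u,z)=\Psi(t,u,\bar z)\exp\{k(1-e^{\bar z-z})\}$, where $k=\partial_z\log\Psi(t,u,\bar z)<1$. This real extension is bounded and $C^1$ in $z$, and it keeps the inequalities $\Psi>0$ and $\Psi>\partial_z\Psi$. For $0<v\le1$, let $a(t,u,v)$ solve $\partial_ta=\Psi(t,u,a)$ with $a(0,u,v)=-\log v$. Differentiating with respect to the initial value gives
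\[
\partial_ve^{-a(t,u,v)}=\exp\Big\{-\int_0^t(\Psi-\partial_z\Psi)\big(s,u,a(s,u,v)\big)ds\Big\}.
\]
The right side is a survival function in $t\in[0,T]$. Continue it after $T$ by freezing its hazard rate. Let $V$ be uniform on $(0,1)$ and independent of $X$. Given $(X,V)=(x,v)$, let $Y$ have this survival function, with $u=\theta'x$. Then, for $t\le T$,
\[
\PP(Y>t,\,V\le v\mid X=x)=e^{-a(t,u,v)},\qquad S(t,u)=e^{-A(t,u)}.
\]
The map $v\mapsto a(t,u,v)$ is a decreasing bijection from $(0,1]$ onto $[A,\infty)$. So we can define $\bar G(t,x)$ by $a(t,u,\bar G)=\Lambda(t,x)$. We have $\bar G(0,x)=1$ and $\partial_va\;\partial_t\bar G=\lambda-\alpha>0$, hence $\bar G$ decreases. Continue it after $T$ by freezing its hazard rate, and define $C$ by $\bar G(C,X)=V$. Then \eqref{copula} holds, with $K_u$ the conditional distribution function of $(S(Y,u),V)$. Since $K_u(S(t,u),v)=e^{-a(t,u,v)}$, the survival function of $Y\wedge C$ is $e^{-\Lambda}$, and differentiation in $t$ gives \eqref{defpsi}.
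\end{proof}

\begin{lemma}\label{equiv}
Let $\pi,\tilde\pi\in\Par$, $\Delta=\tilde\Psi-\Psi$ and $u\in\theta'\X\cap\tilde\theta'\X$. The norms in $L^2[0,\tau]$ of $\tilde f(\cdot,u)-f(\cdot,u)$ and of $\Delta(\cdot,u,A(\cdot,u))$ are each at most a constant times the other. Moreover $f$ is Lipschitz in $u\in\theta'\X$. The constants depend only on $\Par$.
\end{lemma}

\begin{proof}
By \eqref{latent}, $|\tilde f-f-e^{-A}\Delta(t,u,A)|\lesssim|\tilde A-A|$. Gronwall's inequality gives $|\tilde A-A|\lesssim\int_0^t|\Delta(s,u,A(s,u))|ds$, which proves one direction. The other follows from $|\tilde A-A|\le e^{\bar z}|\tilde S-S|\le e^{\bar z}\int_0^t|\tilde f-f|\,ds$. The last assertion is again Gronwall's inequality.
\end{proof}

\subsection{Bounds on Fourier transforms}\label{fourier}

\begin{lemma}\label{empirical}
The sequence $\sup_{\pi\in\Par}\PP_\pi(\rho_n(\pi)\ge\eta_n)$ is summable. For $n$ large enough, depending only on $\Par$, any $\pi,\tilde\pi\in\Par$ with $\rho_n(\pi)<\eta_n$ and $\rho_n(\tilde\pi)<\eta_n$ satisfy $\rho(\pi,\tilde\pi)\le2\eta_n$.
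\end{lemma}

\begin{proof}
The summands of $\hat\gamma$ are bounded and Lipschitz in $\xi$, with constants depending only on $T$ and $\X$. Apply Hoeffding's inequality on a grid of mesh $1/n$ in $\{|\xi|\le n\}$. This bounds the probability by a constant times $n^{2d+2}e^{-c(\log n)^2}$. For the second assertion, use the triangle inequality when $|\xi|\le n$. When $|\xi|>n$, integration by parts along the chords of the convex set $\W$ parallel to $\xi$ gives $|\gamma_\pi(\xi)|\lesssim1/n$, uniformly on $\Par$.
\end{proof}

For a function $\varphi(y)=\int e^{i\xi'y}\check\varphi(\xi)d\xi$ on $\R^{d+1}$, let $\|\varphi\|_*=\int|\check\varphi|$ be its Wiener norm. This norm is submultiplicative, dominates the supremum norm, and is unchanged when $\varphi$ is multiplied by $e^{i\xi'y}$. If $m>(d+3)/2$, then $m-1>(d+1)/2$. The Cauchy--Schwarz inequality and Plancherel's theorem then give $\|\varphi\|_*\lesssim\|\varphi\|_{C^{m-1}}$ for functions supported in a fixed compact set. By Fubini's theorem,
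\begin{equation}\label{duality}
\Big|\int_\W\varphi\,(\tilde g_j-g_j)\Big|\le\|\varphi\|_*\,\rho(\pi,\tilde\pi),\qquad j=1,2,3 .
\end{equation}

We also use the classical reflection across $t=0$. Let $k_1,\dots,k_{m+1}$ solve $\sum_jk_j(-j)^l=1$ for $0\le l\le m$. If $h$ has bounded support and is $C^m$ on $\{t\ge0\}$, put $\E h=h$ for $t\ge0$ and $\E h(t,\cdot)=\sum_jk_jh(-jt,\cdot)$ for $t<0$. The Fourier transform $\mathcal F(\E h)$ is a finite linear combination of dilates of $\mathcal F(h\mathbf 1_{t\ge0})$. Therefore
\begin{equation}\label{reflect}
\|\E h\|_{C^m}\lesssim\|h\|_{C^m(\{t\ge0\})},\qquad\sup|\mathcal F(\E h)|\lesssim\sup|\mathcal F(h\mathbf 1_{t\ge0})| .
\end{equation}

\begin{lemma}\label{linear}
Let $m>(d+3)/2$, and let $\mathcal K$ be a compact subset of $(-\infty,T)\times\X^\circ$. Uniformly over $\pi,\tilde\pi\in\Par$ with $\rho(\pi,\tilde\pi)\le\eta\le1$, and over $\varphi$ supported in $\mathcal K$,
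\[
\Big|\int_\W\varphi\,\big\{\tilde\Psi(t,\tilde\theta'x,\Lambda)-\Psi(t,\theta'x,\Lambda)\big\}\,dt\,dx\Big|\lesssim\|\varphi\|_*\,\eta .
\]
\end{lemma}

\begin{proof}
By \eqref{observed} and Taylor's formula, the expression in braces equals
\[
\tilde\alpha-\alpha-\partial_z\tilde\Psi(t,\tilde\theta'x,\Lambda)(\tilde\Lambda-\Lambda)+O(|\tilde\Lambda-\Lambda|^2).
\]
The components $g_2$ and $g_3$ are at least $e^{-\bar z}/L$ throughout $\Par$. By \eqref{defg}, the last display is thus $\sum_jc_j(\tilde g_j-g_j)+O(|\tilde g-g|^2)$, with functions $c_j$ bounded in $C^m(\W)$.

Take $\chi\in C_c^\infty((-\infty,T)\times\X^\circ)$ equal to one on $\mathcal K$. On $\W$ we have $\varphi c_j=\varphi\,\E(\chi c_j)$, and $\|\E(\chi c_j)\|_*\lesssim1$. So \eqref{duality} bounds the contribution of the linear terms.

For the remainder, let $h=\E\{\chi(\tilde g_j-g_j)\}$. By \eqref{duality} and \eqref{reflect}, $\sup|\mathcal Fh|\lesssim\eta$ and $\|h\|_{C^m}\lesssim1$. Split Plancherel's integral at $|\xi|=R=\eta^{-1/(d+1)}$. Since $2m\ge d+1$,
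\[
\int h^2\lesssim\eta^2R^{d+1}+R^{-2m}\lesssim\eta .
\]
As $\sup|\varphi|\le\|\varphi\|_*$, this completes the proof.
\end{proof}

\subsection{Properties of the harmonic measure}

We use the following classical facts; see Port and Stone (1978) and Ransford (1995).
\begin{itemize}
\item[(H1)] $\harm(z,E,D)$ is invariant under dilations, increases with $E$ and $D$, and is continuous along increasing sequences of sets $E$ and open sets $D$. For compact $E$, it is harmonic in $z\in D\setminus E$.
\item[(H2)] A point other than the starting point is almost surely not hit. A segment of positive length is hit almost surely in $\mathbb C$, and with positive probability in any domain containing it. From outside the segment, the first point hit has an absolutely continuous law.
\item[(H3)] (Two-constants theorem.) Let $D$ be bounded and open, $E\subset D$ compact, and $F$ holomorphic near $\overline D$. If $\harm(z,E,D)\ge w$, then $|F(z)|\le(\sup_E|F|)^w(\sup_{\overline D}|F|)^{1-w}$.
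\item[(H4)] Let $I$ be a compact segment of positive length in a bounded domain $D$ with Green function $G$. There is a finite positive measure $\nu$ on $I$ such that $\harm(z,I,D)=\int G(z,a)\,d\nu(a)$ for every $z\in D$. In particular this potential equals one on $I$.
\end{itemize}

Recall \eqref{blowup}. A \emph{regular level} at $(t_0,u_0)$ is a number $\zeta_0(t_0,x)$, where $x\in\X_{u_0}\cap\X^\circ$ and $\nabla_x\zeta_0(t_0,x)$ is not a multiple of $\theta_0$. In the next Lemma, $D$ may be any domain containing $[0,\bar z]$, bounded or not.

\begin{lemma}\label{geometry}
Assume (B1).
\begin{itemize}
\item[(a)] Let $(t_0,u_0)\in[0,\tau]\times\U$ and $0<w<\omega(t_0,u_0)$. There are a compact set $E$ of regular levels, a bounded open set $D_0\supset E$ with $t_0\overline{D_0}\subset D$, and a disc $O\subset D_0$ centred at $\sigma_0(t_0,u_0)$, such that \eqref{hw} holds.
\item[(b)] We have $\omega_\tau\to1$ as $\tau\to0$, and $\omega_\tau>0$ if and only if \eqref{nondeg} holds. If $w<\omega_\tau(D)$, there is a compact subset of $D$ such that $\omega_\tau(D')\ge w$ for every domain $D'$ containing it.
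\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $J=\zeta_0(t_0,\X_{u_0})$, $z_0=\sigma_0(t_0,u_0)$ and $\Omega=\{z:t_0z\in D\}$. By (A3), $z_0<\min J$. We have $\harm(z_0,J,\Omega)=\omega(t_0,u_0)$. For $t_0>0$ this is invariance under dilation. For $t_0=0$ it follows from $\Omega=\mathbb C$, (B1) and (H2). In particular $J$ has positive length.

The set $J_r$ of regular levels is open. The set $\X_{u_0}\cap\X^\circ$ is convex and dense in $\X_{u_0}$, so it contains segments whose images under $\zeta_0(t_0,\cdot)$ exhaust the interior of $J$. Sard's theorem in one variable, applied on these segments, shows that $J\setminus J_r$ has measure zero. By (H2), $\harm(z_0,J_r,\Omega)=\omega(t_0,u_0)>w$. Now exhaust $J_r$ by compact sets, and $\Omega$ by relatively compact open sets. By (H1) we obtain $E$ and $D_0$, and then $O$ by continuity.

(b) Keep the notation of (a). The set $E$ lies in the interior of $J$. So there are two points of $\X_{u_0}\cap\X^\circ$ at which $\zeta_0(t_0,\cdot)$ is respectively below $\min E$ and above $\max E$. Translating them by $(u-u_0)\theta_0$ shows that $tE\subset I(t,u)$ for $(t,u)$ close to $(t_0,u_0)$. For such $(t,u)$ we also have $\sigma_0(t,u)\in O$, and the sets $t\overline{D_0}$ stay in one compact subset of $D$. By (H1), $\omega(t,u)>w$ near $(t_0,u_0)$, and this remains true in any domain containing that compact set.

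A finite covering of $[0,\tau]\times\U$ gives the last assertion. We have also shown that $\omega$ is lower semicontinuous on $[0,\tau]\times\U$. Since $\omega(0,\cdot)=1$, it follows that $\omega_\tau\to1$. Finally $\omega$ attains its infimum, and by (H2) it vanishes at a point with $t>0$ exactly when $I(t,u)$ is a single point.
\end{proof}

\begin{lemma}\label{blaschke}
Let $D$ be admissible and simply connected. Let $I\subset D$ be a compact real interval, let $z_1\in D\setminus I$, and let $w>\harm(z_1,I,D)$. There is a holomorphic function $h$ on $D$, real at real points and with $|h|<1$, such that $|h(z_1)|>(\max_I|h|)^w$.
\end{lemma}

\begin{proof}
Let $\phi$ be the Riemann map of $D$ onto the unit disc with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry it is real at real points. For $a\in I$, put $b_a=(\phi-\phi(a))/(1-\phi(a)\phi)$, so that $G(z,a)=-\log|b_a(z)|$. If $I=\{a\}$, take $h=b_a$.

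Otherwise, take $\nu$ as in (H4). Choose points $a_{jk}\in I$ such that $k^{-1}\nu(I)\sum_{j\le k}\delta_{a_{jk}}$ converges weakly to $\nu$, and let $U_k$ be the Green potential of this measure. Since $G(z_1,\cdot)$ is continuous on $I$, we have $U_k(z_1)\to\harm(z_1,I,D)$. Since $G$ is nonnegative and lower semicontinuous on $I\times I$, we have $\liminf_k\min_IU_k\ge1$. So $U_k(z_1)<w\min_IU_k$ for some $k$, and $h=\prod_{j\le k}b_{a_{jk}}$ has the required properties.
\end{proof}

\subsection{Lower bounds}\label{lower}

\begin{proof}[Proof of Theorem \ref{minimax}(ii)]
We keep $(\theta_0,\lambda_0,p_0)$ fixed and replace $\Psi_0$ by $\Psi_0+\Delta$. Our perturbations will satisfy (A1) with the bound $L-L'$, and both $\Delta$ and $\partial_z\Delta$ will tend to zero uniformly on $\R^2\times[0,\bar z]$. The inequalities in (A3) are strict, so these parameters belong to $\V$ for large $n$.

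The law of $(X,Z)$ does not depend on $\Delta$. Given $X=x$ and $Z=t<T$, the indicator $\delta$ is Bernoulli with parameter $\alpha/\lambda_0$, which stays away from $0$ and $1$. Hence the Kullback--Leibler divergence between the samples attached to $\Delta$ and $\Delta'$ is at most a constant times
\begin{equation}\label{kl}
n\,\sup_\W\big|(\Delta-\Delta')(t,\theta_0'x,\Lambda_0(t,x))\big|^2 .
\end{equation}
In $(t,u)$, the perturbations will be supported in a fixed compact rectangle $Q$ in the interior of $[0,\tau]\times\U$. There the sections $B\cap\X_u$ have volume bounded below, so the norm $\|\cdot\|_\tau$ dominates a multiple of the norm in $L^2(dt\,du)$ over the relevant values of $u$. We use Fano's inequality in the following form (see Tsybakov, 2009). If $M$ densities are at mutual distances at least $2s$, and the divergences are at most $k$, then any estimator has an error of at least $s$ with probability at least $1-(k+\log2)/\log M$ under one of the $M$ laws.

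\emph{The exponent $m/(2m+2)$.} Let $b=n^{-1/(2m+2)}$. Place in $Q$ a number $N$, of order $b^{-2}$, of disjointly supported translates $\phi_j$ of $\phi(\cdot/b)$, where $\phi$ is a fixed smooth bump. Consider
\[
\Delta=(\log n)^{-1}b^m\sum_js_j\phi_j(t,u),\qquad s\in\{0,1\}^N .
\]
By the Varshamov--Gilbert bound, there are at least $2^{N/8}$ vectors $s$ at mutual Hamming distances at least $N/8$. By Lemma \ref{equiv}, the corresponding densities are separated by a multiple of $b^m/\log n$. The quantity \eqref{kl} is $O(nb^{2m}/\log^2n)=o(N)$. Fano's inequality gives the result with $m/(2m+2)$ in place of $r_\tau$.

\emph{The exponent $\omega_\tau/2$.} Let $w=\omega_\tau+\eps$, and choose $(t_1,u_1)\in(0,\tau]\times\U$ with $\omega(t_1,u_1)<w$. Apply Lemma \ref{blaschke} to $I(t_1,u_1)$ and $z_1=A_0(t_1,u_1)$. By the compactness of $\X$, the interval $I(t,u)$ lies in any given neighbourhood of $I(t_1,u_1)$ when $(t,u)$ is close enough to $(t_1,u_1)$. So there are $q\in(0,1)$, $c_1>0$ and a rectangle $Q$ as above such that, for $(t,u)\in Q$,
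\[
|h|\le q\ \text{ on } I(t,u),\qquad |h(z)|\ge q^w\ \text{ for } |z-A_0(t,u)|\le c_1 .
\]
Let $\phi\ne0$ be smooth and supported in $Q$, with derivatives up to order $m$ bounded by $L-L'$. Let $N$ be the smallest integer with $q^N\le n^{-1/2}$, let $M=\lceil\log n\rceil$, and consider
\[
\Delta_j=\frac jM\,\phi(t,u)\,h(z)^N,\qquad j=1,\dots,M .
\]
Since $|h|<1$ on $D$, these perturbations have the properties required at the start of the proof. The quantity \eqref{kl} is $O(nq^{2N})=O(1)$. The corresponding solutions $A_j$ of \eqref{latent} tend to $A_0$ uniformly. For large $n$, we thus have $|h(A_j)|^N\ge q^{wN}\ge q^wn^{-w/2}$ on $Q$. By Lemma \ref{equiv}, the densities are separated by a multiple of $n^{-w/2}/M$, which exceeds $2n^{-\omega_\tau/2-\eps}$ for large $n$. As $M\to\infty$, Fano's inequality gives the result with $\omega_\tau/2$ in place of $r_\tau$. One of the two exponents equals $r_\tau$, so the proof is complete.
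\end{proof}

\begin{proof}[Proof of Proposition \ref{rough}]
We use the random sign construction familiar from the estimation of quadratic functionals. Take $\phi\in C_c^\infty(\R^d)$ with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)^2=1$. Let $b=n^{-2/(4m+d)}$ and $e_n=c_0b^m$, with $c_0$ small. For independent uniform signs $s_j$, put $W_s(x)=\sum_js_j\phi(x/b-j)$. At each $x$, this variable has mean zero and variance one. Write $H_0=e^{-\Lambda_0}$, keep $\theta_0$ and $p_0$, and define
\[
e^{-\Lambda_s}=H_0\,(1+e_ntW_s),\qquad\Psi_1=\frac{\Psi_0}{1+e_n^2t^2}.
\]
Then $\lambda_s-\lambda_0=-e_nW_s/(1+e_ntW_s)$, which we cut off smoothly for $t$ outside $[0,T]$. This difference tends to zero uniformly and has $C^m$ norm $O(c_0)$. So the parameters belong to $\V$ for large $n$. They share one conditional density $f_1$, and $\|f_1-f_{\pi_0}\|_\tau\gtrsim e_n^2$ by Lemma \ref{equiv}.

The conditional subdensity of an uncensored failure is $aH_0^2(1+e_ntW_s)^2/(1+e_n^2t^2)$, whose mean over the signs is $aH_0^2$. The mean of $e^{-\Lambda_s}$ is $H_0$. Hence the likelihood ratio $l_s$ of one observation with respect to $\pi_0$ has mean one over the signs, at every point. Moreover $|l_s-1|\lesssim e_n$, and changing one sign affects $l_s$ only for $x$ in a set of volume $O(b^d)$.

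Let $s'$ be an independent copy of $s$, and let $U=E_{\pi_0}[(l_s-1)(l_{s'}-1)]\ge-1$. It is a centred function of $O(b^{-d})$ signs, with differences bounded by $O(e_n^2b^d)$. By the bounded differences inequality, the $\chi^2$ divergence of the mixture of the sample laws from $\PP_{\pi_0}$ satisfies
\[
1+\chi^2=E(1+U)^n\le Ee^{nU}\le\exp\{O(n^2e_n^4b^d)\}=\exp\{O(c_0^4)\}.
\]
For small $c_0$, the total variation distance is thus at most $1/2$. Le Cam's two-hypothesis bound concludes the proof, since $e_n^2=c_0^2n^{-4m/(4m+d)}$.
\end{proof}

\end{document}
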